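# A Direct Proof of Global Convergence for Steepest Descent to a Minimal Eigenvector

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of Manton's global convergence theorem for steepest descent, with optimal step size, on the Rayleigh quotient of a Hermitian matrix. In exact arithmetic, if the initial vector is not orthogonal to the eigenspace of the smallest eigenvalue, then the iterates converge to its normalized projection onto that eigenspace. The eigenvalue may have any multiplicity. The proof uses both roots of the quadratic equation defining the step size, and it needs neither compactness nor an argument by contradiction. Under the same hypothesis, a few more lines give a gap-free bound on the cost and recover the angle estimate of Knyazev and Skorokhodov.**

***Index Terms*—Eigenvalue problems, global convergence, Rayleigh quotient, steepest descent.**

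## I. Introduction

This paper concerns the minimization of $\frac12 x^HAx$ subject to $x^Hx=1$, where $A\in\mathbb{C}^{n\times n}$ is Hermitian. Manton [1] specialized his optimization framework to this problem and obtained a steepest descent algorithm whose optimal step size is the positive root of a quadratic. The convergence theorem of that paper [1, Th. 28] states that the algorithm converges to a minimal eigenvector, that is, one belonging to the smallest eigenvalue, whenever the initial vector is not orthogonal to all such eigenvectors. This is the theorem proved here. (The other two theorems of [1] are formulae for descent directions and are not needed.)

The idea is that *each* root of the quadratic produces a Rayleigh quotient of $A$, which must lie between the extreme eigenvalues. The positive root shows that the step is not too long, and the negative root shows that it is not too short. Together, they force the component of the iterate in the minimal eigenspace to grow at every step, by a factor governed by the excess cost. That component has length at most one, so the excess cost must tend to zero.

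The theorem itself is not new, and neither is the linear rate obtained later. The contribution is the proof.

### A. Applications

Minimal eigenvectors are needed in array processing and frequency estimation; see [1] and its references. The hypothesis on the initial vector fails only on a proper subspace, so a start drawn uniformly from the unit sphere succeeds with probability one. Replacing $A$ by $-A$ gives the corresponding results for the largest eigenvalue.

### B. Related Work

For real symmetric matrices, convergence of the method goes back to Hestenes and Karush [2] and to Karush [3], who treated a more general iteration on Krylov subspaces.

The closest argument to the present one is that of [1], which has two stages. It first asserts that the iterates converge to some eigenvector. It then supposes that the eigenvalue is not the smallest and derives a contradiction, by showing that the component along a minimal eigenvector would eventually increase. The idea of following this component, and the formula (6) below, are taken from [1].

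Knyazev and Skorokhodov proved a sharp linear rate for the tangent of the error angle, which also implies global convergence. It is stated in [4, Th. 1.3.1] for the real case with a simple extreme eigenvalue, and its proof is deferred to a separate supplement of that book; see also [5]. Neymeyr, Ovtchinnikov, and Zhou [6] derived sharp estimates by reduction to a three-dimensional invariant subspace. Analyses of gradient steps with prescribed step sizes appear in [7] and [8].

The two numbers in Lemma 2 below are the Ritz values of $A$ on the span of $x$ and $Ax$. That Ritz values lie between the extreme eigenvalues is standard [9]. The required case is verified here directly, so nothing is used beyond the spectral theorem.

### C. Outline of Paper

Section II states the algorithm and bounds its step size. Section III proves global convergence, and these two sections contain the entire proof. Section IV derives rates of convergence. Section V compares the argument with earlier ones, and Section VI concludes.

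*Notation:* The superscript $H$ is the conjugate transpose and $\|\cdot\|$ is the Euclidean norm. The smallest and largest eigenvalues of $A$ are $\lambda_1$ and $\lambda_n$, and $P$ is the orthogonal projector onto the eigenspace of $\lambda_1$. If $A$ is a multiple of $I$, then every unit vector is a minimal eigenvector and the algorithm does not move, so this case is set aside. The spread $L=\lambda_n-\lambda_1$ is then positive, as is the distance $g$ from $\lambda_1$ to the nearest different eigenvalue.

## II. The Algorithm and Its Step Size

This section restates [1, Algorithm 27] and proves the only lemma required.

*Algorithm 1 (Steepest Descent):* Start from a unit vector $x_0\in\mathbb{C}^n$. Given $x=x_k$, obtain $x^+=x_{k+1}$ as follows.

1) Set $\rho:=x^HAx$, $\bar A:=A-\rho I$, and $z:=-\bar Ax$. If $z=0$, then set $x^+:=x$ and skip Steps 2 and 3.
2) Set $\alpha:=x^H\bar A^2x=\|z\|^2$ and $\beta:=x^H\bar A^3x$. Let $\gamma$ be the positive root of
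$$\alpha^2s^2+\beta s-\alpha=0. \tag{1}$$
3) Set $x^+:=(x+\gamma z)/\|x+\gamma z\|$.

The roots of (1) have product $-1/\alpha<0$, so they are $\gamma>0$ and $-1/(\alpha\gamma)$. The *excess cost* at $x$ is $\delta=\rho-\lambda_1\ge0$, and its value at $x_k$ is written $\delta_k$.

*Remark:* The algorithm in [1] stops once $\|z\|$ is small. As in any statement about its limit, the tolerance is taken to be zero and the arithmetic exact. A run that terminates is continued as a constant sequence.

*Lemma 2 (Two Roots):* If $z\neq0$, then $\rho-\alpha\gamma$ and $\rho+1/\gamma$ are Rayleigh quotients of $A$, the first being that of $x^+$. In particular,
$$\alpha\gamma\le\delta,\qquad \delta+1/\gamma\le L. \tag{2}$$

*Proof:* By definition, $x^H\bar Ax=x^Hz=0$, $z^H\bar Ax=-\alpha$, and $z^H\bar Az=\beta$. Let $s$ be either root of (1), and put $y=x+sz$. Then
$$\|y\|^2=1+\alpha s^2 \tag{3}$$
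and, since $\beta s=\alpha-\alpha^2s^2$,
$$y^H\bar Ay=\beta s^2-2\alpha s=-\alpha s\,\|y\|^2. \tag{4}$$
Hence $y$ has Rayleigh quotient $\rho-\alpha s$, which lies in $[\lambda_1,\lambda_n]$. The root $s=\gamma$ gives $\rho-\alpha\gamma\ge\lambda_1$, and the root $s=-1/(\alpha\gamma)$ gives $\rho+1/\gamma\le\lambda_n$. □

## III. Global Convergence

This section proves [1, Th. 28] and identifies the limit.

*Theorem 3 (Global Convergence):* Let $A$ be Hermitian, and suppose that $v_1^Hx_0\ne0$ for some $v_1$ with $Av_1=\lambda_1v_1$; equivalently, $Px_0\neq0$. Then the iterates of Algorithm 1 converge to the minimal eigenvector
$$v=Px_0/\|Px_0\|. \tag{5}$$

*Proof:* Consider one step from a unit vector $x$ with $Px\ne0$. Since $PA=\lambda_1P$, it follows that $Pz=\delta Px$. If $z\neq0$, then (3) gives
$$Px^+=\frac{1+\gamma\delta}{\sqrt{1+\alpha\gamma^2}}\,Px. \tag{6}$$
Thus $Px^+$ is a positive multiple of $Px$. Applying the two inequalities in (2) in turn,
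$$\frac{\|Px\|^2}{\|Px^+\|^2}=\frac{1+\alpha\gamma^2}{(1+\gamma\delta)^2}\le\frac1{1+\gamma\delta}=1-\frac{\delta}{\delta+1/\gamma}\le e^{-\delta/L}. \tag{7}$$
If $z=0$, then $x^+=x$ and $\delta=0$ (because $Pz=\delta Px$), so the same bound holds.

By induction, $Px_k=\|Px_k\|\,v\neq0$ for every $k$. Multiplying (7) over successive steps and using $\|Px_k\|\le1$ yields
$$\sum_{k=0}^\infty\delta_k\le 2L\ln\frac1{\|Px_0\|}<\infty. \tag{8}$$
Therefore $\delta_k\to0$. Since $\delta_k=x_k^H(A-\lambda_1I)x_k\ge g\,\|(I-P)x_k\|^2$, it follows that $(I-P)x_k\to0$. Hence $\|Px_k\|\to1$ and $x_k\to v$. □

## IV. Rate of Convergence

This section shows that (2) also determines how fast the iterates converge. Let $\theta_k$ be the angle between $x_k$ and the minimal eigenspace, so that $\cos\theta_k=\|Px_k\|$.

*Corollary 4 (Gap-Free Bound):* If $Px_0\ne0$, then for all $k\ge0$
$$x_k^HAx_k-\lambda_1\le\frac{2L}{k+1}\ln\frac1{\cos\theta_0}. \tag{9}$$

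*Proof:* By Lemma 2, $\delta_k$ is nonincreasing. Hence $(k+1)\delta_k$ is at most the sum in (8). □

Bounds of this form, with a logarithm divided by the number of steps, are familiar for the power method [10].

The next estimate is that of Knyazev and Skorokhodov [4], [5], here allowing complex entries and a multiple eigenvalue. Writing the step as a shifted power step and holding the minimal component fixed are devices found in [4, Ch. 1].

*Theorem 5 (Linear Rate):* If $Px_0\neq0$, then for all $k\ge0$
$$\tan\theta_{k+1}\le(1-g/L)\tan\theta_k. \tag{10}$$

*Proof:* Let $x=x_k$. If $z=0$, then $\delta=0$ as above and both sides vanish. Otherwise, put $B=A-\lambda_1I$, so that $z=\delta x-Bx$. Then $x^+$ is a positive multiple of
$$y=\frac{x+\gamma z}{1+\gamma\delta}=x-\tau Bx,\qquad \tau=\frac1{\delta+1/\gamma}. \tag{11}$$
Let $u=(I-P)x$ and $w=(I-P)y=u-\tau Bu$. Because $Py=Px\neq0$, it suffices to show that $\|w\|\le(1-g/L)\|u\|$.

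Since $z^HBx=-\alpha$ and $BP=PB=0$, the two inequalities in (2) say precisely that
$$w^HBu=y^HBx=\frac{\delta-\alpha\gamma}{1+\gamma\delta}\ge0,\qquad \tau\ge\frac1L. \tag{12}$$
Consequently,
$$\|w\|^2=w^H(u-\tau Bu)\le w^H(I-B/L)u\le(1-g/L)\,\|w\|\,\|u\|. \tag{13}$$
The last step is the Cauchy–Schwarz inequality, together with the fact that the eigenvalues of $I-B/L$ on the range of $I-P$ lie in $[0,\,1-g/L]$. □

*Remark:* Since $\|x_k-v\|=2\sin(\theta_k/2)\le\tan\theta_k$, Theorem 5 gives $\|x_k-v\|\le(1-g/L)^k\tan\theta_0$. The sharpness of the one-step factor is established in [4] and is not reproved here.

## V. Discussion

This section explains which parts of the earlier arguments have been removed.

In [1], the component along a minimal eigenvector is shown to increase provided that
$$\gamma(\alpha-\delta^2)<2\delta. \tag{14}$$
This condition [1, Eq. (65)] is verified there only for late iterations, under the supposition that the limit is a nonminimal eigenvector. The existence of a limit must therefore be known first. That step is declared clear in [1], on the ground that $z$ vanishes only at eigenvectors. A full justification would have to show that the iteration does not stall, and that the whole sequence converges even when an eigenvalue is multiple.

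Lemma 2 shows that (14) holds at *every* step with $z\ne0$, because $0<\alpha\gamma\le\delta$. The negative root then makes the increase quantitative. The single estimate (7) thus replaces both stages of the proof in [1], including the stage left implicit. No accumulation points are extracted, and the nonminimal eigenvectors are never examined.

Another short argument notes that the optimal step lowers the cost at least as much as a shifted power step. It gives convergence once $\rho<\lambda_1+g$ [4, Sec. 1.3], but it does not by itself cover an arbitrary start, since a lower cost need not mean a smaller angle. The global route through the angle estimate of [4]–[6] is avoided in Section III. Conversely, Section IV obtains that estimate from Lemma 2 and one application of the Cauchy–Schwarz inequality, with no reduction to an invariant subspace.

The comparison with [1] has been made line by line. The comparison with [2]–[6] rests on their stated results and known methods, not on a fresh reading of all their proofs, and no priority is claimed for the individual inequalities in (2).

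## VI. Conclusion

Steepest descent with optimal step size converges to a minimal eigenvector of a Hermitian matrix from every start not orthogonal to the minimal eigenspace. The proof consists of evaluating the Rayleigh quotient at the two roots of the step size equation and substituting the resulting bounds into the formula for the minimal component. The same two bounds yield a gap-free estimate of the cost and the known linear rate for the angle.
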